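\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}[section]
\newtheorem{Lem}{Lemma}
\newtheorem{Pro}{Proposition}
\newtheorem{Rmq}{Remark}
\newtheorem{Theo}{Theorem}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\I}{\mathbb I}
\newcommand{\N}{\mathcal N}
\newcommand{\MI}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\Large Limits of robustness for tests of mutual non-correlation in multiple-set linear canonical analysis}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} We determine how much contamination a test for mutual non-correlation of $K$ random vectors can withstand. Our main result concerns Gaussian data in which each vector of an observation may be replaced with probability $\eps$. Up to absolute constants, the largest tolerable $\eps$ is an explicit function of the canonical coefficients of the subfamilies of vectors. The constants depend neither on $K$ nor on the dimensions of the vectors. Tests that threshold the statistic based on the minimum covariance determinant (MCD) can fall short of this bound by a factor of order $K$. For centered elliptical data in which whole observations are replaced, we obtain the exact optimal power and level breakdown points. Along a sequence of Gaussian alternatives with $K=2$, the optimal power breakdown point tends to one, while a vanishing fraction of outliers hides the correlation from every affine equivariant scatter functional.

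\section{Introduction}

Multiple-set linear canonical analysis (MSLCA) describes the linear relationships between $K$ random vectors, called sets, through the eigenvalues of a normalized covariance operator. Nkiet \cite{nkiet} derived from it a test for mutual non-correlation. Djemby Bivigou and Nkiet made this test robust by plugging in the MCD estimator \cite{dn1}, and later an S-estimator \cite{dn2}. In \cite{dn1} robustness is established by bounding a second order influence function. Such a bound concerns one statistic and an infinitesimal amount of contamination. It does not say what fraction of outliers the best test could withstand against a given alternative.

This question has two forms. When whole observations are replaced, it is a question about the breakdown functions of He, Simpson and Portnoy \cite{he}. But the sets often come from different sources, and an observation can be wrong in one set and correct in the others. For sets of dimension one this is cellwise contamination (\cite{alqallaf}, \cite{pacreau}, \cite{raymaekers}). Liu, Park, Rekatsinas and Tzamos \cite{liu} showed that it is governed by a transport distance with Hamming cost, and used this distance to study the estimation of a mean. For a single set the distance is total variation, which is known up to constants for Gaussian laws (\cite{devroye}). For several sets, Marton's inequality \cite{marton} bounds the average Hamming cost from above by means of relative entropy. We know of no published two-sided estimate for an unrestricted number of sets of unrestricted dimensions.

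In this paper we obtain such an estimate for the distance between a Gaussian law and the product of the laws of its sets, and we deduce the limits of robustness of the tests. The notation is fixed in Section 2. In Section 3 we compute the optimal breakdown points for centered elliptical laws when whole observations are replaced. Section 4 contains the main result, which expresses the Hamming distance for Gaussian laws through the canonical coefficients. In Section 5 we deduce a bound valid for all tests, a test that attains it up to a constant, and the smallest detectable canonical coefficients. All proofs are gathered in Section 6.

\section{Canonical coefficients and mutual non-correlation}

Let $X=(X_1,\dots,X_K)$, $K\geq2$, take its values in the product $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_K$ of Euclidean spaces of dimensions $p_1,\dots,p_K$, and put $q=\sum_kp_k$. We write $\I$ for the identity, $\preceq$ for the usual order on self-adjoint operators, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Hilbert--Schmidt and operator norms, and $\N_\Sigma$ for the centered normal law with covariance $\Sigma$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

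Let $V$ be the covariance (or scatter) operator of $X$, assumed invertible. Let $V_{k\ell}$ be its blocks and $\Phi$ its block-diagonal part. The \textit{canonical coefficients} $\rho_1\geq\cdots\geq\rho_q>-1$ are the eigenvalues of
\[
T=\Phi^{-1/2}V\Phi^{-1/2}-\I .
\]
For a nonempty $J\subset\{1,\dots,K\}$, we denote by $\rho_j(J)$ the canonical coefficients of the subfamily $(X_k)_{k\in J}$.

Mutual non-correlation is the hypothesis $\mathcal H_0: T=0$. The test of \cite{dn1} rejects it for large values of $\widetilde S_n=\frac12\|\widetilde T_n\|_2^2$, where $\widetilde T_n$ is computed from the MCD estimator of $V$. Under the elliptical model of \cite{dn1} this statistic estimates
\[
S=\frac12\|T\|_2^2=\frac12\sum_{j=1}^q\rho_j^2 .
\]

\section{Contamination of whole observations}

In this section we make the following assumption.

\bigskip

\noindent$(\mathcal A_1)$: the law $\PP_X$ of $X$ has density $\det(V)^{-1/2}h(\ip{x}{V^{-1}x})$, where $h$ is continuous and nonincreasing.

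\bigskip

\noindent Let $\mathcal E_0$ be the set of laws of $G^{1/2}W$, where $W$ is spherical and $G\succeq0$ is block-diagonal. It contains all the null laws considered in \cite{dn1}.

\begin{Def}
The optimal power breakdown point $\eps^+$ is the smallest $\eps$ such that $(1-\eps)\PP_X+\eps H\in\mathcal E_0$ for some law $H$. The optimal level breakdown point $\eps^-$ is the smallest $\eps$ such that $\PP_X=(1-\eps)\PP_0+\eps H$ for some $\PP_0\in\mathcal E_0$ and some law $H$.
\end{Def}

\noindent No test can go beyond these values, since the two hypotheses then produce the same law. They are the solutions of two determinant problems, and they do not depend on $h$.

\begin{Theo}\label{case}
We suppose that $(\mathcal A_1)$ holds.

\noindent(i) With $G$ ranging over the positive definite block-diagonal operators,
\[
1-\eps^+=\max_{G\succeq V}\Big(\frac{\det V}{\det G}\Big)^{1/2},\qquad
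1-\eps^-=\max_{G\preceq V}\Big(\frac{\det G}{\det V}\Big)^{1/2}.
\]
(ii) If $K=2$, both maxima equal $\prod_{\rho_j>0}\big((1-\rho_j)/(1+\rho_j)\big)^{1/2}$.

\noindent(iii) There is a sequence of tests whose rejection probability tends to $0$ at each law of $\mathcal E_0$, and to $1$ at each law $(1-\eps)\PP_X+\eps H$ with $\eps<\eps^+$. For each $\eps<\eps^-$, there is one whose rejection probability tends to $0$ at each law $(1-\eps)\PP_0+\eps H$ with $\PP_0\in\mathcal E_0$, and to $1$ at $\PP_X$.
\end{Theo}

\noindent The product in (ii) is the exponential of minus Wyner's common information of two Gaussian vectors (see \cite{satpathy}). The next proposition shows that plug-in tests can be far from $\eps^+$.

\begin{Pro}\label{plugin}
We suppose that $K=2$ and $\PP_X=\N_V$. There is a law $\QQ=(1-\eps)\PP_X+\eps H$, with $\eps\leq\min(1/2,\,3\sqrt{2S})$, such that every affine equivariant scatter functional that is uniquely defined at $\QQ$ is block-diagonal there.
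\end{Pro}

\begin{Rmq}
Take two sets of dimension $p$ with all canonical correlations equal to $p^{-3/4}$. A fraction $5p^{-1/4}$ of outliers hides the correlation from every such functional, whereas $\eps^+\geq1-\exp(-p^{1/4})$.
\end{Rmq}

\section{Contamination of separate sets}

\subsection{The contamination model}

\begin{Def}
For two laws $\PP$ and $\QQ$ on $\mathcal X$, we put
\[
d(\PP,\QQ)=\min\,\max_{1\leq k\leq K}P(Y_k\neq Z_k),
\]
the minimum being over the pairs $(Y,Z)$ with $Y\sim\PP$ and $Z\sim\QQ$. We say that $\QQ$ is an $\eps$-contamination of $\PP$ if $d(\PP,\QQ)\leq\eps$.
\end{Def}

\noindent Thus each set is wrong with probability at most $\eps$, and the choice of the wrong sets and of their values may depend on the whole observation. The model contains that of Section 3, and it allows every observation to be affected as soon as $\eps\geq1/K$. For sets of dimension one, $d$ is the distance $d^\infty_{\rm ENTRY}$ of \cite{liu}.

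Since the sets $\{y_k\neq z_k\}$ are open, the minimum is attained and $d$ is lower semicontinuous for weak convergence. Gluing couplings gives the triangle inequality. The distance does not increase if we delete sets, transform each set separately, or add the same independent random vector to $Y$ and $Z$.

\subsection{Distance to mutual independence}

For a subfamily $J$ we put
\[
D(J)=\sum_j\min\big(\rho_j(J)^2,|\rho_j(J)|\big),
\]
and we define
\[
\eta(V)=\min\bigg\{1,\ \max_{J}\Big(\frac{D(J)}{|J|}\Big)^{1/2}\bigg\}.
\]
Within a factor $6$, $D(J)$ is the squared quadratic Wasserstein distance between the standardized Gaussian law of the subfamily and the product of the laws of its sets. That distance was proposed as a measure of dependence in \cite{mordant}.

\begin{Theo}\label{main}
There is an absolute constant $c_0>0$ such that, for all $K$, all dimensions $p_1,\dots,p_K$ and all positive definite $V$,
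\[
c_0\,\eta(V)\leq d(\N_V,\N_\Phi)\leq16\,\eta(V).
\]
\end{Theo}

\noindent The lower bound is the difficult part. It follows from the next inequality, in which the diagonal blocks of $B$ need not vanish.

\begin{Pro}\label{key}
There are absolute constants $\eps_0,C>0$ with the following property. If $B\succeq-\I$ has eigenvalues $\beta_j$ and $d(\N_{\I+B},\N_\I)\leq\eps\leq\eps_0$, then
\[
\sum_j\min(\beta_j^2,|\beta_j|)\leq CK\eps^2 .
\]
\end{Pro}

\noindent The proposition also holds for $K=1$, where it gives back the total variation lower bound of \cite{devroye} with another constant.

\begin{Rmq}
The dimensions of the sets play an essential role. Suppose that all sets have dimension $p$, that $\Phi=\I$, and that $V_{k\ell}=r\I$ for $k\neq\ell$, with $0<r<1$. Then $\eta(V)^2$ is of order $\min\{1,\,pr\min(Kr,1)\}$. If the $Kp$ coordinates were contaminated separately, the factor $p$ would be absent, so the problem does not reduce to the cellwise one. In particular, when $Kr\leq1$ and $p\geq1/(Kr^2)$, the distance to independence is bounded below although all canonical coefficients are at most $Kr$ in absolute value, and $Kr$ may be arbitrarily small. This cannot happen with sets of dimension one, for which $\eta(V)\leq\|T\|_\infty$.
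\end{Rmq}

\section{Optimal robustness under contamination of separate sets}

\subsection{Testing for mutual non-correlation}

We observe an i.i.d. sample $Y^{(1)},\dots,Y^{(n)}$ from a contaminated law.

\begin{Theo}\label{test}
Let $0<\eps<1$ and $c_1=c_0/9$.

\noindent(i) If $\eps\geq8\eta(V)$, the law $\frac12(\N_V+\N_\Phi)$ is an $\eps$-contamination of both $\N_V$ and $\N_\Phi$. At this law the two error probabilities of any test add up to $1$, for every $n$.

\noindent(ii) Let $\kappa\geq1$ and $n\geq4q^2\eps^{-2}\log(5\kappa^2q/\eps)$. There is a test, not depending on $V$, which
\begin{itemize}
\item rejects with probability at most $e^{-n\eps^2/4}$ at every $\eps$-contamination of a law, Gaussian or not, with mutually independent sets;
\item accepts with probability at most $e^{-n\eps^2/4}$ at every $\eps$-contamination of every $\N_V$ such that $\kappa^{-1}\I\preceq V\preceq\kappa\I$ and $\eps\leq c_1\eta(V)$.
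\end{itemize}
\end{Theo}

\noindent Hence the largest contamination that can be tolerated against $\N_V$ is of order $\eta(V)$. We have not optimized the constants, and we do not claim that the test is computationally efficient or that its sample size is optimal.

\begin{Rmq}
The statistic $\widetilde S_n$ does not attain this bound. We use the hyperplane construction of \cite{raymaekers}. Let $X\sim\N_\I$, and fix $u\in\mathcal X$ with $\|u_k\|=1$ for all $k$. Choose $k$ uniformly at random and replace $X_k$ by $X_k-\ip uXu_k$. This is a $(1/K)$-contamination which is carried by $u^\perp$, and each of its sets has a density. For large $n$, the MCD estimator almost surely has invertible diagonal blocks and annihilates $u$. So $\widetilde T_n$ has the eigenvalue $-1$, and $\widetilde S_n\geq1/2$.

Now consider the uncontaminated Gaussian alternative with a single correlation $1/2$, between one coordinate of $X_1$ and one of $X_2$. There $\widetilde S_n\to1/4$. Thus no critical value works at $\eps=1/K$. But $\eta(V)=1/2$, so the test of Theorem \ref{test} withstands $\eps=c_1/2$ for every $K$.
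\end{Rmq}

\subsection{Canonical coefficients and bias}

We first give the order of the smallest $j$-th canonical coefficient that guarantees detection under the Gaussian model.

\begin{Cor}\label{coef}
We suppose that all sets have dimension $p$, that $1\leq j\leq p\lfloor K/2\rfloor$ and that $0<\eps\leq c_1$. Put
\[
r_j=\eps\sqrt{K/j}+\eps^2K/j .
\]
(i) If $\rho_j\geq Cr_j$, or if $\sqrt S\geq Cr_1$, then $\eps\leq c_1\eta(V)$.

\noindent(ii) There is a $V$ with $\rho_j\geq cr_j$ and $\eps\geq8\eta(V)$.
\end{Cor}

\noindent Since $2S\geq\rho_1^2$, the threshold for $S$ is also sharp. Finally, the operator $T$ can be estimated with a bias that does not involve $q$, whereas the bound on the influence function in \cite{dn1} grows with $q$.

\begin{Cor}\label{bias}
Let $\mathcal V$ be the set of the $V$ such that $\Phi=\I$ and $\rho_1\leq1$. For $0<\eps\leq\eps_0/2$,
\[
c\,\eps\sqrt K\leq\inf_{\mathbb T}\ \sup_{V\in\mathcal V}\ \sup_{d(\QQ,\N_V)\leq\eps}\|\mathbb T(\QQ)-T\|_2\leq C\eps\sqrt K ,
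\]
the infimum being over all operator-valued functionals $\mathbb T$.
\end{Cor}

\section{Proofs}

We write $\TV$, $\KL$ and $\MI$ for total variation, relative entropy and mutual information. Besides Pinsker's inequality $\TV^2\leq\KL/2$, we use the following facts.

\begin{itemize}
\item[(F1)] If $0\prec\Sigma\preceq2\I$, any law $\QQ$ can be coupled with $\N_\Sigma$ with mean square distance at most $4\,\KL(\QQ|\N_\Sigma)$ (Talagrand \cite{talagrand}).
\item[(F2)] If $0\prec\Sigma\preceq2\I$ and $\QQ$ has a smooth positive density $g$ with respect to $\N_\Sigma$, then $\KL(\QQ|\N_\Sigma)\leq\int\|\nabla\log g\|^2d\QQ$ (Gross \cite{gross}).
\item[(F3)] $\TV(\N_\Sigma,\N_{\Sigma'})\leq\frac32\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-\I\|_2$ (\cite{devroye}, Theorem 1.1).
\item[(F4)] $\E\|v\|^4\leq3(\E\|v\|^2)^2$ if $v$ is a centered Gaussian vector, or a sum of fixed vectors with independent uniform signs.
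\item[(F5)] $(\sqrt{1+t}-1)^2\leq\min(t^2,|t|)$ for $t\geq-1$.
\end{itemize}

\subsection{Proof of Theorem \ref{case}}

\textit{(i)}. Let $G\succeq V$. Since $h$ is nonincreasing, $h(\ip x{G^{-1}x})\geq h(\ip x{V^{-1}x})$. So the elliptical law with generator $h$ and scatter $G$ dominates $(\det V/\det G)^{1/2}\PP_X$.

Conversely, let $\PP_0\in\mathcal E_0$ dominate $(1-\eps)\PP_X$, with $\eps<1$. Then its operator $G$ is invertible, and we rescale it so that $G-V$ is nonnegative and singular. The absolutely continuous part of $\PP_0$ has a density $\det(G)^{-1/2}h_0(\ip x{G^{-1}x})$. For almost every $t$, the inequality between the densities holds almost everywhere on the ellipsoid $\ip x{G^{-1}x}=t$. By continuity of $h$ it then holds everywhere on this ellipsoid, which contains a point with $\ip x{V^{-1}x}=t$. Hence
\[
\det(G)^{-1/2}h_0(t)\geq(1-\eps)\det(V)^{-1/2}h(t).
\]
Putting $t=\ip x{G^{-1}x}$ and integrating over $x$ gives $1\geq(1-\eps)(\det G/\det V)^{1/2}$. The maximum over $G$ exists by compactness, and the formula for $\eps^+$ follows.

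For $\eps^-$, a law $\PP_0$ with $(1-\eps)\PP_0\leq\PP_X$ is absolutely continuous. We rescale $G$ so that $V-G$ is nonnegative and singular, and repeat the argument with the inequalities between densities reversed.

\medskip

\noindent\textit{(ii)}. In canonical coordinates, $V$ is the direct sum of an identity and of $2\times2$ blocks with unit diagonal and off-diagonal entry $\rho_j>0$. Let $G\preceq V$ be block-diagonal. Its two diagonal entries $a,b$ facing such a block satisfy $a,b\leq1$ and $(1-a)(1-b)\geq\rho_j^2$. Therefore
\[
\sqrt{ab}\leq1-\sqrt{(1-a)(1-b)}\leq1-\rho_j .
\]
Hadamard's inequality gives $\det G\leq\prod_{\rho_j>0}(1-\rho_j)^2$, with equality for a diagonal $G$. Since $\det V=\prod_{\rho_j>0}(1-\rho_j^2)$, we get $\eps^-$. For $\eps^+$ we apply this to $G^{-1}\preceq V^{-1}$, noting that $V^{-1}$ has the same canonical correlations as $V$.

\medskip

\noindent\textit{(iii)}. The set $\mathcal E_0$ is weakly closed. Indeed, if $G_n^{1/2}W_n$ converges in law and $\|G_n\|_\infty=1$, the spherical vectors $W_n$ are tight, and we can pass to a subsequence along which $G_n$ and $W_n$ converge. By tightness again, the set of laws $(1-\eps)\PP_0+\eps H$ with $\PP_0\in\mathcal E_0$ is weakly closed.

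Metrize weak convergence by $\sum_l2^{-l}|\int\varphi_l\,d(\PP-\QQ)|$, with suitable continuous functions $|\varphi_l|\leq1$. The expected distance between a law and its empirical law is at most $n^{-1/2}$. In both cases it therefore suffices to reject when the empirical law is at distance more than $n^{-1/3}$ from the null set.

\subsection{Proof of Proposition \ref{plugin}}

Let $O(x_1,x_2)=(x_1,-x_2)$ and $t=\TV(\N_V,\N_{OVO})$. Let $\QQ$ have as density the maximum of the densities of $\N_V$ and $\N_{OVO}$, divided by $1+t$. Then $\QQ\geq(1-\eps)\PP_X$ with $\eps=t/(1+t)\leq\min(1/2,t)$. Moreover $t\leq2\,\TV(\N_V,\N_\Phi)\leq3\sqrt{2S}$ by (F3). Since $\QQ$ is invariant under $O$, the value $G$ of an affine equivariant functional at $\QQ$ satisfies $OGO=G$, so it is block-diagonal. This symmetry argument is standard; see \cite{nordhausen}.

\subsection{Proof of Theorem \ref{main}}

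Standardizing each set, we may suppose that $\Phi=\I$. Put $\eps=d(\N_V,\N_\I)$. If $\eps>\eps_0$, the lower bound follows from $\eta(V)\leq1$. Otherwise Proposition \ref{key}, applied to each subfamily, gives $D(J)\leq C|J|\eps^2$, and the lower bound follows again.

For the upper bound we may suppose that $\eta=\eta(V)<1$, so that $D(J)\leq\eta^2|J|$ for all $J$. Let $X\sim\N_V$. For a set of indices $U$ and $k\notin U$, put $a(k|U)^2=\E\|\E(X_k|X_U)\|^2$.

\medskip

\noindent\textit{Step 1: a coupling for each ordering.} Let $\Gamma$ be the covariance of $\E(X_k|X_U)$ and put $a=a(k|U)$, so that $\tr\,\Gamma=a^2$. If $a\leq1/2$, the expected relative entropy of the law of $X_k$ given $X_U$ with respect to $\N_\I$ is $-\frac12\log\det(\I-\Gamma)\leq a^2$. By Pinsker's inequality the expected total variation distance is at most $2a$, and this bound is trivial if $a>1/2$.

Following Marton \cite{marton}, we order the sets and generate the pairs $(X_k,Z_k)$ one after the other. At each step we use a maximal coupling of $\N_\I$ and of the law of $X_k$ given its predecessors. Then $X\sim\N_V$, $Z\sim\N_\I$ and
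\begin{equation}\label{seq}
P(X_k\neq Z_k)\leq2\,a(k|U_k),
\end{equation}
where $U_k$ is the set of predecessors of $k$.

\medskip

\noindent\textit{Step 2: a bound valid for every $U\subset J$.} We claim that
\begin{equation}\label{geo}
\sum_{k\in J\setminus U}a(k|U)^2\leq2D(J).
\end{equation}
We work in the space of the subfamily $J$, whose covariance is $V_J$, and put $A=V_J^{1/2}-\I$. Let $E$ be the projector onto the sets of $U$, let $E'=\I-E$, and let $\Pi$ be the orthogonal projector onto the range of $V_J^{1/2}E$. If $X_J=V_J^{1/2}W$ with $W\sim\N_\I$, then $\E(W|X_U)=\Pi W$. So the left side of (\ref{geo}) equals $\|\Pi V_J^{1/2}E'\|_2^2$.

Since $\tr\,\Pi=\tr\,E$ and $(\I-\Pi)(\I+A)E=0$, we have
\[
\|\Pi E'\|_2^2=\tr\,E-\tr(\Pi E)=\|(\I-\Pi)E\|_2^2\leq\|AE\|_2^2 .
\]
Hence $\|\Pi V_J^{1/2}E'\|_2\leq\|AE\|_2+\|AE'\|_2\leq\sqrt2\|A\|_2$, and (F5) gives (\ref{geo}).

\medskip

\noindent\textit{Step 3: choice of the ordering.} Let $w$ be a probability vector, and relabel the sets so that $w_1\geq\cdots\geq w_K$. We treat the groups $G_i=\{k:2^{i-1}\leq k<2^i\}$ in the order $i=1,2,\dots$. When $t$ sets of $G_i$ remain, (\ref{geo}) with $J=G_1\cup\dots\cup G_i$ shows that one of them has $a(k|U_k)\leq\eta(2^{i+1}/t)^{1/2}$. We take this one next. Summing over $t\leq2^{i-1}$ gives $\sum_{k\in G_i}a(k|U_k)\leq2^{i+1}\eta$. By (\ref{seq}),
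\[
\sum_kw_kP(X_k\neq Z_k)\leq8\eta\sum_i2^{i-1}w_{2^{i-1}}\leq16\eta .
\]
There are finitely many orderings. By the minimax theorem, a mixture of their couplings satisfies $P(X_k\neq Z_k)\leq16\eta$ for all $k$.

\subsection{Proof of Proposition \ref{key}}

We treat separately the eigenvalues larger than $1/2$ in absolute value, those of order at most $\eps$, and the intermediate ones. The first two ranges are handled by amplifying the contamination with added noise. The last range contains about $\log(1/\eps)$ dyadic scales, which must be treated together to avoid a logarithmic loss.

\subsubsection{Preliminary lemmas}

\begin{Lem}\label{amp}
Let $B=B_+-B_-$ be the decomposition of $B$ into positive and negative parts. If $d(\N_{\I+B},\N_\I)\leq\eps$, then $d(\N_{\I+mB_+},\N_{\I+mB_-})\leq m\eps$ for every integer $m\geq1$.
\end{Lem}

\noindent\textit{Proof}. Put $\Gamma_i=iB_++(m-i)B_-\succeq0$. Adding an independent vector with law $\N_{\Gamma_i}$ to a coupling of $\N_\I$ and $\N_{\I+B}$ shows that $d(\N_{\I+\Gamma_i},\N_{\I+\Gamma_{i+1}})\leq\eps$ for $0\leq i<m$. The triangle inequality concludes.

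\begin{Lem}\label{dec}
Let $Y\sim\N_\Sigma$ with $\Sigma\succ0$, and let $U$ be a random vector. Let $\Sigma_0$ be obtained from $\Sigma$ by replacing its eigenvalues larger than $2$ by $1$. On an extended probability space there is $\widetilde Y\sim\N_{\Sigma_0}$, independent of $U$, such that
\[
\E\|Y-\widetilde Y\|^2\leq8\,\MI(U;Y)+2\,\tr(\Sigma-\Sigma_0).
\]
\end{Lem}

\noindent\textit{Proof}. The vector $Y^0=\Sigma_0^{1/2}\Sigma^{-1/2}Y$ has law $\N_{\Sigma_0}$, and $\E\|Y-Y^0\|^2\leq\tr(\Sigma-\Sigma_0)$ by (F5). Conditionally on $U$, we couple $Y^0$ optimally with a vector $\widetilde Y\sim\N_{\Sigma_0}$. Then (F1) gives $\E\|Y^0-\widetilde Y\|^2\leq4\,\MI(U;Y)$.

\begin{Lem}\label{ext}
There is an absolute $\delta_0\in(0,1/4]$ with the following property. Let $A,A'\succeq0$ satisfy $AA'=0$ and $d(\N_{\I+A},\N_{\I+A'})\leq\delta\leq\delta_0$. Then the eigenvalues $\nu_j$ of $A+A'$ satisfy
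\[
\textrm{(i)}\ \ \sum_{\nu_j>1}\nu_j\leq CK\delta^2,\qquad\qquad\textrm{(ii)}\ \ \sum_{\nu_j\leq1}\nu_j^2\leq CK .
\]
\end{Lem}

\noindent\textit{Proof}. Let $X\sim\N_{\I+A}$ and $Z\sim\N_{\I+A'}$ satisfy $P(X_k\neq Z_k)\leq\delta$ for all $k$.

\medskip

\noindent\textit{(i)}. Let $\lambda$ be the sum to be bounded. By symmetry we may suppose that at least half of it comes from $A$. Let $\Pi$ be the projector onto the eigenvectors of $A$ with eigenvalue $\nu>1$. Put $v=\Pi(X+\zeta)$, where $\zeta\sim\N_\I$ is independent of $(X,Z)$. Since $A'\Pi=0$, the Cauchy--Schwarz inequality in each eigendirection gives
\begin{equation}\label{gap}
\E\ip v{X-Z}\geq\sum_\nu\big(1+\nu-\sqrt{1+\nu}\big)\geq\frac12\sum_\nu\nu\geq\frac\lambda4 .
\end{equation}
Moreover $\E\|v\|^2=\sum_\nu(2+\nu)\leq3\lambda$ and
\[
\MI(v;Z)\leq\MI(v;X)=\frac12\sum_\nu\log(2+\nu)\leq\lambda .
\]
Lemma \ref{dec} provides centered Gaussian vectors $\widetilde X$ and $\widetilde Z$, each independent of $v$ and with covariance at most $2\I$. Put
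\[
a_k^2=\E\|v_k\|^2,\qquad b_k^2=\E\|X_k-\widetilde X_k\|^2+\E\|Z_k-\widetilde Z_k\|^2 .
\]
Then $\sum_ka_k^2\leq3\lambda$ and $\sum_kb_k^2\leq20\lambda$. The sets with $a_k=0$ can be ignored.

Let $M\geq1$ and $w_k=Ma_k(2+b_k)$. Let $\phi_k(t)$ be the projection of $t$ onto $[-w_k,w_k]$, and let $\psi_k(t)=t-\phi_k(t)$. First,
\begin{equation}\label{clip}
\sum_k\E\big[\phi_k(\ip{v_k}{X_k})-\phi_k(\ip{v_k}{Z_k})\big]\leq2\delta\sum_kw_k\leq CM\delta\big(\sqrt{K\lambda}+\lambda\big).
\end{equation}
Next, let $Y$ be $X$ or $Z$. We have $\E\psi_k(\ip{v_k}{\widetilde Y_k})=0$ by symmetry. The function $\psi_k$ is $1$-Lipschitz and vanishes on $[-w_k,w_k]$. Hence
\[
|\E\psi_k(\ip{v_k}{Y_k})|\leq\E\big(\|v_k\|\,\|Y_k-\widetilde Y_k\|\,\mathbf 1_{\Omega_k}\big),
\]
where $\Omega_k$ is the event $|\ip{v_k}{Y_k-\widetilde Y_k}|+|\ip{v_k}{\widetilde Y_k}|>w_k$. Markov's inequality gives $P(\Omega_k)\leq a_k(b_k+\sqrt2)/w_k\leq1/M$. By H\"older's inequality and (F4), the last expectation is at most $3^{1/4}M^{-1/4}a_kb_k$. Together with (\ref{gap}) and (\ref{clip}), this yields
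\[
\lambda/4\leq CM\delta\big(\sqrt{K\lambda}+\lambda\big)+CM^{-1/4}\lambda .
\]
We choose $M$ large and then $\delta_0$ small, and we obtain $\lambda\leq CK\delta^2$.

\medskip

\noindent\textit{(ii)}. Let $A_0$ and $A_0'$ be the parts of $A$ and $A'$ with eigenvalues at most $1$, and put $\Gamma=A_0-A_0'$. Then $\|\Gamma\|_\infty\leq1$, and $\|\Gamma\|_2^2$ is the sum to be bounded. Let $R=\{k:X_k\neq Z_k\}$, and let $\Gamma_R$ be obtained from $\Gamma$ by setting to zero the blocks $\Gamma_{k\ell}$ with $k\in R$ or $\ell\in R$. Then
\begin{equation}\label{same}
\ip X{\Gamma_RX}=\ip Z{\Gamma_RZ}.
\end{equation}
The set $R$ has entropy at most $K\log2$. By Lemma \ref{dec} and (i), there are $\widetilde X\sim\N_{\I+A_0}$ and $\widetilde Z\sim\N_{\I+A_0'}$, each independent of $R$, such that $\E\|X-\widetilde X\|^2$ and $\E\|Z-\widetilde Z\|^2$ are at most $CK$. Each block of $\Gamma$ is kept with probability at least $1-2\delta$, so
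\[
\E\ip{\widetilde X}{\Gamma_R\widetilde X}-\E\ip{\widetilde Z}{\Gamma_R\widetilde Z}=\E\|\Gamma_R\|_2^2\geq\tfrac12\|\Gamma\|_2^2 .
\]
On the other hand, $\E\|\Gamma_R\widetilde X\|^2\leq2\|\Gamma\|_2^2$. Therefore
\[
\E\big|\ip X{\Gamma_RX}-\ip{\widetilde X}{\Gamma_R\widetilde X}\big|\leq2\E\|\Gamma_R\widetilde X\|\,\|X-\widetilde X\|+\E\|X-\widetilde X\|^2\leq C\sqrt K\|\Gamma\|_2+CK,
\]
and the same holds for $Z$. With (\ref{same}) we get $\|\Gamma\|_2^2\leq C\sqrt K\|\Gamma\|_2+CK$, which proves (ii).

\subsubsection{A variational lemma}

Let $m,M\geq1$, let $\theta_1\geq\cdots\geq\theta_r\geq1/m$, and let $u_1,\dots,u_r$ be orthonormal vectors of $\mathcal X$. Put $\theta_{r+1}=0$ and $\sigma^2=\sum_i\theta_i^2$. For $\xi$ uniform on $\{-1,1\}^r$, we define
\[
v=\sum_i\theta_i\xi_iu_i,\qquad a_k^2=\E\|v_k\|^2,\qquad w_k=Ma_k(1+ma_k),
\]
and, omitting the sets with $a_k=0$,
\[
L(\xi,x)=\sum_kw_k\tanh\big(\ip{v_k}{x_k}/w_k\big).
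\]
The gradient of $L$ in $x$ is $\nabla L=v-e$, where $e_k=\tanh^2(\ip{v_k}{x_k}/w_k)\,v_k$. In particular $\|\nabla L\|\leq\sigma$. Write $\xi_{\leq i}=(\xi_1,\dots,\xi_i)$, and similarly $\xi_{<i}$. For a law $\PP$ on $\mathcal X$, we put
\begin{equation}\label{R}
\mathcal R(\PP)=\sup\Big\{\E L(\xi,Y)-4\sum_i(\theta_i-\theta_{i+1})\,\MI(\xi_{\leq i};Y)\Big\},
\end{equation}
the supremum being over the pairs $(\xi,Y)$ with $\xi$ uniform and $Y\sim\PP$. By the chain rule, the penalty is also $4\sum_i\theta_i\,\MI(\xi_i;Y|\xi_{<i})$.

Let $(Y,Y')$ be a coupling of $\PP$ and $\PP'$. Given a pair $(\xi,Y)$, we can draw $Y'$ conditionally on $Y$ and independently of $\xi$, and this increases none of the mutual informations in (\ref{R}). Exchanging the roles of the two laws, we get
\begin{equation}\label{lip}
|\mathcal R(\PP)-\mathcal R(\PP')|\leq\min\Big\{\sigma\,\E\|Y-Y'\|,\ 2\sum_kw_kP(Y_k\neq Y_k')\Big\}.
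\end{equation}
The continuity of rate-distortion functions for transport distances goes back to Gray, Neuhoff and Shields \cite{gray}. The nested penalty is that of successive refinement \cite{equitz}, and the recursion used below is of the kind found in spin glass theory \cite{guerra}.

\begin{Lem}\label{var}
If $0\prec\Sigma\preceq2\I$, the supremum defining $\mathcal R(\N_\Sigma)$ is attained by a pair $(\xi,Y)$ such that, with $e$ evaluated at $(\xi,Y)$,
\[
\E\|e\|^2\leq4M^{-1/2}\sigma^2,\qquad
\sum_i\theta_i^2\,\E\big(\xi_i\ip{u_i}{\Sigma^{-1}Y}\big)\geq\Big(\frac18-\frac{M^{-1/4}}2\Big)\sigma^2 .
\]
\end{Lem}

\noindent\textit{Proof}. \textit{Step 1: a maximizer.} For a function $g$ on $\{-1,1\}^r$, put $F_r=L(\xi,x)-g(\xi)$. For $i=r,\dots,1$, put
\[
F_{i-1}(\xi_{<i},x)=4\theta_i\log\Big(\frac12\sum_{\xi_i=\pm1}e^{F_i(\xi_{\leq i},x)/(4\theta_i)}\Big).
\]
We define a conditional law of $\xi$ given $x$ by
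\[
\pi(\xi_i|\xi_{<i},x)=\tfrac12\,e^{(F_i-F_{i-1})/(4\theta_i)} .
\]
Apply the Gibbs variational principle for $i=r,\dots,1$. It shows that $F_0(x)$ is the maximum, over the laws of $\xi$, of
\[
\E(L-g)-4\sum_i\theta_i\,\E\,\KL\big(\textrm{law of }\xi_i\textrm{ given }\xi_{<i}\ \big|\ \textrm{uniform law}\big),
\]
and that this maximum is attained at $\pi(\cdot|x)$.

Put $\mathcal D(g)=\int F_0\,d\N_\Sigma+2^{-r}\sum_\xi g(\xi)$. This smooth function is unchanged when a constant is added to $g$. Taking for $\xi$ a point mass at a minimizer of $g$ shows that $\mathcal D(g)\geq2^{-r}(\max g-\min g)-C'$, with $C'$ independent of $g$. So $\mathcal D$ has a minimizer, which we fix. Since $\partial F_0/\partial g(\xi)=-\pi(\xi|x)$, it satisfies $\int\pi(\xi|x)\,d\N_\Sigma(x)=2^{-r}$ for all $\xi$.

Take $Y\sim\N_\Sigma$ and $\xi\sim\pi(\cdot|Y)$; then $\xi$ is uniform. For any pair admissible in (\ref{R}), the relative entropies above, taken conditionally on $Y$, average to $\MI(\xi_i;Y|\xi_{<i})$. The value of such a pair is therefore at most $\mathcal D(g)$, with equality for our pair. Thus our pair is a maximizer.

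\medskip

\noindent\textit{Step 2: information bounds.} Let $\mathcal F_i$ be generated by $Y$ and $\xi_{\leq i}$. Differentiating the recursion gives $\nabla F_i=\E(\nabla L|\mathcal F_i)$. So the $\Delta_i=\nabla F_i-\nabla F_{i-1}$ are martingale differences, and $\sum_i\E\|\Delta_i\|^2\leq\sigma^2$. The gradient of $\log\pi(\xi_{\leq i}|x)$ at $x=Y$ is the bounded vector
\[
s_i=\sum_{l\leq i}\frac{\Delta_l}{4\theta_l}.
\]
Given $\xi_{\leq i}$, the vector $Y$ has density $2^i\pi(\xi_{\leq i}|\cdot)$ with respect to $\N_\Sigma$. By (F2),
\begin{equation}\label{info}
\MI(\xi_{\leq i};Y)\leq\E\|s_i\|^2=\sum_{l\leq i}\frac{\E\|\Delta_l\|^2}{16\theta_l^2}.
\end{equation}
Put $\mu_i=\E(\xi_i|\mathcal F_{i-1})$. Pinsker's inequality gives $\E\mu_i^2\leq2\,\MI(\xi_i;Y|\xi_{<i})$. Summing by parts and using (\ref{info}), we obtain
\begin{equation}\label{mu}
\sum_i\theta_i^2\,\E\mu_i^2\leq2\sum_i(\theta_i^2-\theta_{i+1}^2)\,\MI(\xi_{\leq i};Y)\leq\frac18\sum_l\E\|\Delta_l\|^2\leq\frac{\sigma^2}8 .
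\end{equation}
Since $\theta_i\leq\theta_l$ for $l<i$, the orthogonality of the $\Delta_l$ and Bessel's inequality also give
\begin{equation}\label{cross}
\sum_i\theta_i^2\,\E\ip{u_i}{s_{i-1}}^2=\sum_i\sum_{l<i}\frac{\theta_i^2}{16\theta_l^2}\,\E\ip{u_i}{\Delta_l}^2\leq\frac{\sigma^2}{16}.
\end{equation}

\medskip

\noindent\textit{Step 3: the first inequality.} By (\ref{info}), $\MI(\xi;Y)\leq m^2\sigma^2/16$. Lemma \ref{dec} provides $\widetilde Y\sim\N_\Sigma$, independent of $\xi$, such that the numbers $b_k^2=\E\|Y_k-\widetilde Y_k\|^2$ satisfy $\sum_kb_k^2\leq m^2\sigma^2$. Put $t_k=\E|\ip{v_k}{Y_k}|/w_k$. Then $t_k\leq a_k(\sqrt2+b_k)/w_k$, so that
\[
\sum_ka_k^2t_k\leq\frac1M\Big(\sqrt2\,\sigma^2+\frac1m\sum_ka_kb_k\Big)\leq\frac{3\sigma^2}M .
\]
By (F4) and the inequality $\tanh^8y\leq|y|$, we have $\E\|e_k\|^2\leq\sqrt3\,a_k^2\sqrt{t_k}$. The Cauchy--Schwarz inequality then gives $\E\|e\|^2\leq3M^{-1/2}\sigma^2$.

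\medskip

\noindent\textit{Step 4: the second inequality.} Gaussian integration by parts gives $\E(\xi_i\Sigma^{-1}Y)=\E(\xi_is_i)$. Moreover $\E(\xi_is_{i-1})=\E(\mu_is_{i-1})$ and $\E(\xi_i\Delta_i)=\E((\xi_i-\mu_i)\nabla L)$. Since $\ip{u_i}{\nabla L}=\theta_i\xi_i-\ip{u_i}e$, it follows that
\[
\E\big(\xi_i\ip{u_i}{\Sigma^{-1}Y}\big)=\frac{1-\E\mu_i^2}4-\frac{\E\big((\xi_i-\mu_i)\ip{u_i}e\big)}{4\theta_i}+\E\big(\mu_i\ip{u_i}{s_{i-1}}\big).
\]
We multiply by $\theta_i^2$ and sum over $i$. By (\ref{mu}), the first terms contribute at least $7\sigma^2/32$. Since $\E(\xi_i-\mu_i)^2\leq1$, the second terms contribute at most $\sigma(\E\|e\|^2)^{1/2}/4\leq M^{-1/4}\sigma^2/2$ in absolute value. By (\ref{mu}) and (\ref{cross}), the third terms contribute at most $\sigma^2/(8\sqrt2)$ in absolute value. As $7/32-1/(8\sqrt2)>1/8$, the lemma is proved.

\subsubsection{Proof of the proposition}

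We may suppose that $\eps>0$. Fix $M$ such that $4\sqrt2M^{-1/4}\leq1/32$, and put
\[
\delta_1=\min\{\delta_0,\,1/(128M)\},\qquad\eps_0=\delta_1/2,\qquad m=\lfloor\delta_1/\eps\rfloor .
\]
Then $m\geq2$, $m\eps\leq\delta_1$ and $1/m\leq2\eps/\delta_1$. We combine Lemma \ref{amp} with Lemma \ref{ext}(i) for the integer $2$, and with Lemma \ref{ext}(ii) for the integer $m$. This gives
\begin{equation}\label{ends}
\sum_{|\beta_j|>1/2}|\beta_j|\leq CK\eps^2,\qquad\sum_{|\beta_j|\leq1/m}\beta_j^2\leq\frac{CK}{m^2}\leq CK\eps^2 .
\end{equation}

It remains to treat the eigenvalues with $1/m<|\beta_j|\leq1/2$, if there are any. Choose a sign $\omega$ such that those of sign $\omega$ carry at least half of their sum of squares. Write them as $\omega\theta_1,\dots,\omega\theta_r$ with $\theta_1\geq\cdots\geq\theta_r$, let $u_1,\dots,u_r$ be associated orthonormal eigenvectors, and consider the corresponding functional $\mathcal R$. Let $B_0$ be the part of $B$ with eigenvalues in $[-1/2,1/2]$. Then
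\begin{equation}\label{b0}
\sigma\leq\|B_0\|_2\leq\sqrt2\,\sigma+C\eps\sqrt K .
\end{equation}

For $t\in[0,1]$, put $\Sigma_t=\I+tB_0$ and $\varphi(t)=\mathcal R(\N_{\Sigma_t})$. By (\ref{lip}), $\varphi$ is Lipschitz. Let $t\in(0,1)$ be a point where it is differentiable, and let $(\xi,Y)$ be the maximizer of Lemma \ref{var} for $\Sigma_t$. The pair $(\xi,\Sigma_{t'}^{1/2}\Sigma_t^{-1/2}Y)$ is admissible for $\N_{\Sigma_{t'}}$ and has the same penalty. Its value is a differentiable function of $t'$ which lies below $\varphi(t')$ and touches it at $t'=t$. Therefore
\[
2\varphi'(t)=\E\ip{v-e}{B_0\Sigma_t^{-1}Y}=\omega\sum_i\theta_i^2\,\E\big(\xi_i\ip{u_i}{\Sigma_t^{-1}Y}\big)-\E\ip e{B_0\Sigma_t^{-1}Y}.
\]
We have $\E\|B_0\Sigma_t^{-1}Y\|^2=\tr(B_0^2\Sigma_t^{-1})\leq2\|B_0\|_2^2$. Lemma \ref{var} and the first inequality in (\ref{b0}) then give
\begin{equation}\label{low}
2\omega\,\varphi'(t)\geq\sigma^2/8-4M^{-1/4}\sigma\|B_0\|_2 .
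\end{equation}

On the other hand, let $W\sim\N_\I$. By (F5) and (\ref{ends}),
\[
\E\|(\I+B)^{1/2}W-(\I+B_0)^{1/2}W\|^2\leq CK\eps^2 .
\]
We apply the first bound of (\ref{lip}) to $\N_{\I+B_0}$ and $\N_{\I+B}$, and the second to $\N_{\I+B}$ and $\N_\I$. Since $\sum_kw_k\leq M(\sigma\sqrt K+m\sigma^2)$, we obtain
\begin{equation}\label{up}
|\varphi(1)-\varphi(0)|\leq C\sigma\eps\sqrt K+2M\eps\big(\sigma\sqrt K+m\sigma^2\big).
\end{equation}
Integrating (\ref{low}), comparing with (\ref{up}), dividing by $\sigma$ and using (\ref{b0}), we get
\[
\frac\sigma8\leq\big(4\sqrt2M^{-1/4}+4Mm\eps\big)\sigma+C\eps\sqrt K\leq\frac\sigma{16}+C\eps\sqrt K .
\]
Thus $\sigma^2\leq CK\eps^2$. Together with (\ref{ends}), this proves the proposition.

\subsection{Proof of Theorem \ref{test}}

\textit{(i)}. Let $(X,Z)$ be an optimal coupling of $\N_V$ and $\N_\Phi$. Let $Y$ equal $X$ or $Z$ according to an independent fair coin. By Theorem \ref{main}, both $P(Y_k\neq X_k)$ and $P(Y_k\neq Z_k)$ are at most $8\eta(V)$.

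\medskip

\noindent\textit{(ii)}. Call $F:\mathcal X\to\mathbb R$ \textit{regular} if it is measurable and, for some probability vector $w$,
\[
|F(x)-F(y)|\leq\sum_kw_k\mathbf 1_{\{x_k\neq y_k\}}\quad\textrm{for all }x,y .
\]
Let $\QQ^\otimes$ be the product of the laws of the sets under $\QQ$, and put $\Delta_F(\QQ)=\int F\,d\QQ-\int F\,d\QQ^\otimes$. Coupling the sets independently shows that $d(\PP^\otimes,\QQ^\otimes)\leq d(\PP,\QQ)$. Hence, for regular $F$,
\begin{equation}\label{DF}
|\Delta_F(\PP)-\Delta_F(\QQ)|\leq2\,d(\PP,\QQ).
\end{equation}

Let $\mathcal W$ be the set of the operators $V$ in the statement. For $V\in\mathcal W$, Theorem \ref{main} gives $d(\N_V,\N_\Phi)\geq9\eps$. Round each coordinate to a finite grid. By lower semicontinuity, the rounded laws are at distance at least $8\eps$ if the grid is large and fine enough. On a finite space, the minimax theorem and Kantorovich duality express $d$ as the largest difference between the two expectations of a regular function. Composing with the rounding, we obtain a regular $F_V$ with $\Delta_{F_V}(\N_V)\geq8\eps$.

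Let $\mathcal W_0$ be a maximal $\eps/(2\kappa)$-separated subset of $\mathcal W$ for $\|\cdot\|_2$. A volume comparison gives $|\mathcal W_0|\leq(5\kappa^2q/\eps)^{q^2}$. By (F3), each $\N_V$ with $V\in\mathcal W$ is within $\eps$ of some $\N_{V'}$ with $V'\in\mathcal W_0$, in total variation and so for $d$. With indices taken modulo $n\geq K$, put
\[
\widehat\Delta_F=\frac1n\sum_{i=1}^n\Big[F(Y^{(i)})-F\big(Y_1^{(i+1)},\dots,Y_K^{(i+K)}\big)\Big].
\]
We reject when $\widehat\Delta_{F_{V'}}\geq3\eps$ for some $V'\in\mathcal W_0$.

Under a law $\QQ$, the statistic $\widehat\Delta_F$ has mean $\Delta_F(\QQ)$. It changes by at most $2/n$ when one observation is changed. By the bounded differences inequality \cite{mcdiarmid}, it deviates from its mean by $\eps$ or more in a given direction with probability at most $e^{-n\eps^2/2}$. By (\ref{DF}), all the means are at most $2\eps$ under a contaminated null law, and one of them is at least $4\eps$ under a contaminated alternative. Since $|\mathcal W_0|\leq e^{n\eps^2/4}$, a union bound concludes.

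\subsection{Proof of Corollary \ref{coef}}

Put $x=\eps\sqrt{K/j}$ and $D=D(\{1,\dots,K\})$, and note that $c_1\leq1$.

\medskip

\noindent\textit{(i)}. If $\rho_j\geq c_1^{-2}(x+x^2)$, then $D\geq j\min(\rho_j^2,\rho_j)\geq c_1^{-2}K\eps^2$, so $\eta(V)\geq\eps/c_1$. The same argument with $j=1$ applies to $S$, because $D\geq\min(2S,\sqrt{2S})$.

\medskip

\noindent\textit{(ii)}. Put $p'=\min(j,p)$, $g=\lceil j/p\rceil$ and $s=\lfloor K/g\rfloor\geq2$. Then $j\leq gp'\leq2j$ and $s-1\geq K/(4g)$. Put $\rho=2^{-12}(x+x^2)$ and $r=\rho/(s-1)$. Since $g\leq\min(j,K)$, we have $r<1$.

Form $g$ disjoint groups of $s$ sets. Take $\Phi=\I$ and $V_{k\ell}=r\Pi$ for distinct sets of the same group, where $\Pi$ is a fixed projector of rank $p'$, and let the other blocks vanish. Then $\rho_j=\rho$.

A subfamily of $t$ sets of one group has $p'$ coefficients equal to $(t-1)r$ and $(t-1)p'$ coefficients equal to $-r$, the others being zero. Its value of $D$ is therefore at most $2tp'r\min(\rho,1)$. Since $D$ is additive over the groups,
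\[
\eta(V)^2\leq\frac{2p'}{s-1}\min(\rho^2,\rho)\leq\frac{16j}K\cdot2^{-10}x^2=\frac{\eps^2}{64}.
\]

\subsection{Proof of Corollary \ref{bias}}

Let $\mathbb T(\QQ)=V'-\I$, where $V'$ is any element of $\mathcal V$ with $d(\QQ,\N_{V'})\leq\eps$. If $V\in\mathcal V$ and $d(\QQ,\N_V)\leq\eps$, then $d(\N_V,\N_{V'})\leq2\eps$. Adding noise with covariance $2\I-V\succeq0$ and dividing by $\sqrt2$ gives $d(\N_{\I+B},\N_\I)\leq2\eps$, where $B=(V'-V)/2$. Since $\|B\|_\infty\leq1$, Proposition \ref{key} yields $\|V'-V\|_2\leq C\eps\sqrt K$.

For the lower bound, form $\lfloor K/2\rfloor$ disjoint pairs of sets, and put a single correlation $\eps/8$ in each pair. Then $V\in\mathcal V$, $\eta(V)=\eps/8$ and $\|T\|_2\geq\eps\sqrt{K/2}/8$. By Theorem \ref{test}(i), $\N_V$ and $\N_\I$ have a common $\eps$-contamination. At this law, any functional has an error of at least $\|T\|_2/2$ for one of the two models.

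\end{document}
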